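# Exact Convergence Conditions and Error Rates for Kernel-Based Operational Design Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

The safety argument for a system based on Artificial Intelligence (AI) depends on the conditions under which the system may be used, its Operational Design Domain (ODD). Christensen et al. derive the ODD from $N$ points in $\mathbb R^n$ by superposing Gaussian kernels whose maximum width is $s_N$ median nearest-neighbor distances. They prove convergence in volume, without a rate, for uniform samples on a Lipschitz domain, $n\ge2$, and $s_N=\sqrt{\ln N}$. This work strengthens that theorem in three ways, always for independent samples.

First, for every $n\ge1$, every compact region, and every density that is positive almost everywhere on it, the unadjusted fixed-threshold ODD converges in volume if and only if $s_N\to\infty$ and $s_N^2N^{-2/n}\ln N\to0$. Second, for $n\ge2$, Lipschitz domains, and densities bounded above and away from zero, its error under the default schedule is almost surely asymptotic to an explicit constant times $N^{-1/n}\sqrt{\ln N\ln\ln N}$. The best order over all convergent schedules is $(\ln N/N)^{1/n}$. Third, in the same setting, the out-of-distribution (OOD) adjustment lowers the error to the minimax order $N^{-1/n}$. This requires order $N$ OOD samples with a density bounded below just outside the region, together with suitably decreasing thresholds or a suitably decreasing conformal budget and OOD bound.

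## 1 Introduction

AI-based systems in safety-critical domains are assessed relative to an ODD. When the ODD is derived from recorded data, it can admit conditions that lie outside the intended region, and it can reject conditions that lie inside it. An assurance argument needs to know the size of both errors.

The autoSAFE construction of Christensen, Hoemann, Köster, and Hallerbach [1] has three stages. It places a Gaussian kernel on each recorded point, shrinks kernels that conflict with OOD samples, and calibrates a membership threshold on held-out data. Its main guarantee [1, Theorem D.5] concerns the first stage at a fixed threshold. For uniform samples on a compact set with Lipschitz boundary, $n\ge2$, and $s_N=\sqrt{\ln N}$, the symmetric difference between the represented and the true region tends to zero in volume almost surely. This leaves open which other schedules work, how large the error is, and what the other two stages do to it.

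This work answers these questions for the same algorithm. Theorem 4.1 replaces the sufficient condition by a necessary and sufficient one and removes the restrictions on dimension, boundary, and uniformity. For $n\ge2$, Lipschitz domains, and densities bounded above and away from zero, Theorem 4.2 gives the falsely included volume with its exact constant and shows that the default schedule is not rate-optimal. Theorem 4.5 treats all three stages. Under regularity assumptions that include this Lipschitz setting, and with enough OOD samples around the region, suitable assurance inputs yield the minimax rate without a logarithmic loss.

## 2 State of the Art

Deriving an ODD from in-distribution (ID) samples is a support estimation problem. Devroye and Wise [2] proved consistency of a union of balls with a common radius. Exact rates and a central limit theorem for that estimator are due to Biau et al. [3, 4]. Cuevas and Fraiman [5] established consistency and upper bounds for thresholded kernel density estimates, and Patschkowski and Rohde [6] obtained adaptive rates with locally selected bandwidths. The minimax order $N^{-1/n}$ for Lipschitz boundaries is classical [7, 8]. These results do not apply directly to autoSAFE, where each kernel has its own anisotropic covariance, determined by neighboring samples and later modified by a greedy loop.

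Related ingredients appear elsewhere. Hyndman et al. [9] study kernel anomaly detection with a bandwidth derived from a quantile of interpoint connection distances. Conformal regions have been shown to converge to level sets of a population score at a fixed coverage level [10, 11]. Shrinking basis functions at samples of another class goes back to Reilly et al. [12] and to the dynamic decay adjustment of Berthold and Diamond [13].

The closest earlier result is [1, Theorem D.5]. Three devices from its proof are reused here: the exterior union bound, bounded differences for the median distance, and a dyadic Borel–Cantelli argument.

## 3 The Kernel-Based Representation

Throughout, $|E|$ is Lebesgue measure, $B(x,\rho)$ is an open Euclidean ball, $v_n=|B(0,1)|$, and $E^{+\rho}=\{x:d(x,E)\le\rho\}$.

### 3.1 Formal Definition of the Construction

The following three definitions are those of [1]. The constants $\gamma>0$ and $\lambda_{\rm rel},c\in(0,1)$ are fixed, and the schedule $s_N>0$ is deterministic.

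**Definition 3.1 (Calibrated ODD).** Let $\mathcal A=\{x_1,\dots,x_N\}$ be the anchors, $d_i^*=\min_{j\ne i}\|x_i-x_j\|$, and $\tilde d$ the median of the $d_i^*$. Set $\kappa=(s_N\tilde d)^2$ and $\lambda=\lambda_{\rm rel}\kappa$. The diagonal matrix $\Sigma_i$ has entries
$$\sigma^{(i)}_{kk}=(\kappa-\lambda)\exp(-\gamma d_{ik}^*/\tilde d)+\lambda .$$
Here $d^*_{ik}$ is either the $k$-th coordinate distance from $x_i$ to its nearest neighbor or $\min_{j\ne i}|x_{ik}-x_{jk}|$. Only $0\le d_{ik}^*\le d_i^*$ is used below. The local and global affinities are
$$\alpha_i(x)=\exp\!\big(-\tfrac12(x-x_i)^\top\Sigma_i^{-1}(x-x_i)\big),\qquad \alpha(x)=1-\prod_{i=1}^N(1-\alpha_i(x)).$$
For $\zeta\in(0,1)$, the unadjusted region is $R_N=\{\alpha\ge\zeta\}$.

**Definition 3.2 (OOD Adjustment).** Let $Z$ be a finite set disjoint from $\mathcal A$, and let $\xi\in(0,1)$. While $\max_Z\alpha>\xi$, select a maximizer $z\in Z$, select an index $i$ maximizing $\alpha_i(z)$, and replace $\Sigma_i$ by $c\Sigma_i$. The loop stops after finitely many steps [1, Proposition C.1]. Its output is $\alpha^Z$, and $R_N^Z=\{\alpha^Z\ge\zeta\}$.

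**Definition 3.3 (Conformal Threshold).** Given $N_{\rm cal}$ held-out ID samples and a budget $\varepsilon\in(0,1)$, let $\hat\zeta$ be the $\lfloor\varepsilon(N_{\rm cal}+1)\rfloor$-th smallest of their values of $\alpha^Z$. The deployed region is $\hat R_N=\{\alpha^Z\ge\hat\zeta\}$.

### 3.2 Sampling Assumptions

In all results, $R^*\subset\mathbb R^n$ is compact. The ID samples are independent with law $\mu$ and density $p$, where $p$ vanishes outside $R^*$ and is positive almost everywhere on $R^*$. Write $\delta(x)=d(x,\partial R^*)$. Let $m>0$ be the unique solution of
$$\int p(x)\exp(-v_nm^np(x))\,dx=\tfrac12. \tag{1}$$
For the uniform density, $m=(|R^*|\ln2/v_n)^{1/n}$.

**Definition 3.4 (Admissible Schedule).** A schedule is *admissible* if $s_N\to\infty$ and $s_N^2N^{-2/n}\ln N\to0$. For such a schedule and large $N$, define
$$u_N=s_N\sqrt{2n\ln s_N},\qquad r_N=m\,u_NN^{-1/n}.$$

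Admissibility implies $r_N\to0$. The default $s_N=\sqrt{\ln N}$ is admissible for every $n$, with $u_N=\sqrt{n\ln N\ln\ln N}$.

**Definition 3.5 (Regular Model).** For $K\ge1$, the pair $(R^*,p)$ is *$K$-regular* if $R^*\subseteq B(0,K)$, $1/K\le p\le K$ on $R^*$, and the following hold for $0<\rho\le1$:

- **(R1)** For every $y\in R^*$, the set $B(y,\rho)\cap R^*$ contains a ball of radius $\rho/K$.
- **(R2)** $|\{\delta\le\rho\}|\le K\rho$.

A *Lipschitz domain* means the closure of a bounded open set with Lipschitz boundary. With a density bounded above and away from zero, it is $K$-regular for some $K$. Its surface area is denoted by $P=\mathcal H^{n-1}(\partial R^*)$.

## 4 Asymptotic Similarity of the Kernel-Based ODD

### 4.1 Choosing the Schedule

**Theorem 4.1 (Convergence Criterion).** *Let $n\ge1$, let $R^*$ be compact with $p>0$ almost everywhere on it, and fix $0<\xi<\zeta<1$. The following are equivalent:*

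- *(a) The schedule is admissible.*
- *(b) $|R_N\triangle R^*|\to0$ almost surely.*
- *(c) $|R_N\triangle R^*|\to0$ in probability.*

*For an admissible schedule, the following also hold almost surely.*

*(i) Every $x\notin R^*$ lies outside $R_N$ for all large $N$. If $s_N^n/\ln\ln N\to\infty$, almost every $x\in R^*$ lies in $R_N$ for all large $N$.*

*(ii) With the supremum taken over all finite $Z\subset\mathbb R^n\setminus R^*$,*
$$\sup_Z|R_N^Z\triangle R^*|\longrightarrow|\partial R^*|.$$

The proof is given in Appendix B. The theorem contains [1, Theorem D.5], including its pointwise statements. By (ii), convergence is uniform over correctly labeled OOD sets, even those chosen after inspecting the anchors, exactly when the boundary has volume zero.

### 4.2 Exact Error of the Unadjusted Region

The next result identifies $r_N$ as the width of the exterior halo. It exceeds the maximum kernel width by the factor $\sqrt{2n\ln s_N}$, because about $s_N^n$ kernel tails accumulate near each boundary point.

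**Theorem 4.2 (Halo and Holes).** *Let $n\ge2$, let $R^*$ be a Lipschitz domain, and let $p$ be bounded above and away from zero on it. Fix $\zeta\in(0,1)$. There are constants $b,C>0$ such that, for every admissible schedule, the following hold almost surely.*

*(i) $|R_N\setminus R^*|/r_N\to P$.*

*(ii) For all large $N$,*
$$|R^*\setminus R_N|\le e^{-bu_N^n}.$$
*Moreover, for all large $N$, $|R^*\setminus R_N|\ge e^{-Cu_N^n}$ whenever $u_N^n\le b\ln N$, and $R^*\subseteq R_N$ whenever $u_N^n\ge C\ln N$.*

*(iii) If $u_N^n/\ln N\to\infty$, then for every $\theta\in(0,1)$ and all large $N$,*
$$(R^*)^{+(1-\theta)r_N}\subseteq R_N\subseteq(R^*)^{+(1+\theta)r_N}.$$

**Corollary 4.3 (Default and Optimal Schedules).** *Under the assumptions of Theorem 4.2, the following hold almost surely.*

*(i) For $s_N=\sqrt{\ln N}$, all of $R^*$ is contained in $R_N$ for all large $N$, the Hausdorff distance between the two sets is $(1+o(1))r_N$, and*
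$$|R_N\triangle R^*|=(1+o(1))\,P\,m\,N^{-1/n}\sqrt{n\ln N\ln\ln N}.$$

*(ii) Every admissible schedule satisfies*
$$\liminf_{N\to\infty}\,(N/\ln N)^{1/n}|R_N\triangle R^*|>0.$$
*The order $(\ln N/N)^{1/n}$ is attained by $s_N=A(\ln N)^{1/n}/\sqrt{\ln\ln N}$ for every sufficiently large constant $A$.*

Both results are proved in Appendix C.

### 4.3 Effect of Out-of-Distribution Data

The adjustment imposes $\alpha\le\xi$ at finitely many points. The following deterministic result extends this bound, with a small loss, to the points that they surround. The loss does not depend on the number or the scale of the kernels.

**Proposition 4.4 (Extension of the OOD Bound).** *There is $a=a(n)\in(0,1/2)$ with the following property. Let $\alpha=1-\prod_i(1-\alpha_i)$ be built from Gaussian kernels centered on $\mathcal A$ whose covariances have condition numbers at most $1/\lambda_{\rm rel}$. Let $0<\theta\le a\lambda_{\rm rel}$ and $0<\rho\le\theta\,d(x,\mathcal A)$. If every ball of radius $a\rho$ inside $B(x,\rho)$ contains a point $z$ with $\alpha(z)\le\xi<1$, then*
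$$\alpha(x)\le\xi\,a^{-\theta/(a\lambda_{\rm rel})}.$$

**Theorem 4.5 (Error of the Complete Construction).** *Let $n\ge2$ and let $(R^*,p)$ be $K$-regular. Let $Z$ consist of $M\ge N/K$ independent samples, independent of the ID data, from a density that vanishes on $R^*$ and is at least $1/K$ on $(R^*)^{+1/K}\setminus R^*$. Let the schedule be admissible with $u_N^n/\ln N\to\infty$. Fix $\xi_0,\omega\in(0,1)$, use an OOD bound $\xi_N\in[1/N,\xi_0]$, and set*
$$\Lambda_N=\sqrt{1+\frac{\ln s_N}{\ln(1/\xi_N)}}.$$
*There are $C$ and $N_0$, depending only on $n,K,\gamma,\lambda_{\rm rel},c,\xi_0,\omega$ and the schedule, such that for $N\ge N_0$ each of the following holds with probability at least $1-CN^{-2}$.*

*(i) At the threshold $\zeta=\xi_N^\omega$,*
$$|R_N^Z\setminus R^*|\le CN^{-1/n},\qquad|R^*\setminus R_N^Z|\le C\Lambda_NN^{-1/n}.$$

*(ii) If $C\Lambda_NN^{-1/n}\le\varepsilon<1$ and $\varepsilon N_{\rm cal}\ge C\ln N$, then $\hat\zeta>\xi_N$ and*
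$$|\hat R_N\triangle R^*|\le C\varepsilon.$$

The default schedule meets these assumptions. With any fixed $\xi<\zeta$, part (i) then gives the error $O(N^{-1/n}\sqrt{\ln\ln N})$, which is already below the barrier of Corollary 4.3(ii). With $\xi_N=1/\ln N$, one has $\Lambda_N=\sqrt{3/2}$. The error is then $O(N^{-1/n})$ at $\zeta=1/\sqrt{\ln N}$. The same order holds at the conformal threshold if $N_{\rm cal}=N$ and $\varepsilon$ is a sufficiently large multiple of $N^{-1/n}$.

The classical lower bound [7, 8] persists when OOD samples are available, so this order cannot be improved.

**Proposition 4.6 (Minimax Lower Bound).** *Let $n\ge2$, $A\ge1$, and let $K$ be sufficiently large in terms of $n$. There is $b>0$ such that every set estimator using at most $AN$ ID and $AN$ OOD samples has symmetric-difference error at least $bN^{-1/n}$ with probability at least $1/8$, for some model as in Theorem 4.5 with $R^*$ a Lipschitz domain.*

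The three results of this subsection are proved in Appendix D.

## 5 Discussion

Under the assumptions of Theorem 4.2, the leading halo term does not involve $\gamma$, $\lambda_{\rm rel}$, or $\zeta$. Tuning these constants therefore cannot remove it. The halo is governed by the schedule, and OOD samples can reduce it.

The halo formula also bears on a question left open in [1, Appendix A.4], where a factor $c_n$ in $s_N=c_n\sqrt{\ln N}$ is explored empirically. By Theorem 4.2 and Lemma A.1, the halo width is $(1+o(1))\,c_n\tilde d\sqrt{n\ln N\ln\ln N}$. Hence $c_n\propto n^{-1/2}$, one of the choices tested there, is exactly the scaling for which the leading halo, measured in median neighbor gaps, is independent of the dimension.

### 5.1 Limitations

The exact constant emerges only as $\ln s_N\to\infty$, which is very slow for the default schedule. It should not be read as a numerical prediction at practical sample sizes.

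The lower bound of Corollary 4.3(ii) concerns the unadjusted region at a fixed threshold. Whether the factor $\sqrt{\ln\ln N}$ is necessary for the adjusted region at fixed thresholds is not decided here. In Theorem 4.5(ii), the smallest permitted budget depends on $K$, although the thresholds in part (i) do not.

The working coordinates are fixed throughout. Dependent records, label errors, discrete coordinates, and resolution-cell merging are not covered.

### 5.2 Certification Impact

Under its assumptions, Corollary 4.3(i) ensures that no valid condition is eventually rejected, which almost-everywhere convergence does not ensure. Proposition 4.4 needs no sampling model and turns a check at observed OOD points into a bound at unobserved points between them. Theorem 4.5(ii) gives conditions under which the check $\xi<\hat\zeta$ required by autoSAFE succeeds. These statements concern recovery of the sampled region and do not show that operation inside it is safe.

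## 6 Conclusion

For independent samples from any density that is positive almost everywhere on a compact region, the schedules under which the unadjusted fixed-threshold ODD converges are now characterized. For Lipschitz domains with $n\ge2$ and densities bounded above and away from zero, the default error is known with its constant, and the optimal order over schedules is $(\ln N/N)^{1/n}$. With sufficiently rich OOD data and suitable assurance inputs, the complete construction attains the minimax order $N^{-1/n}$. Extending these results to trajectory data is a natural next step.

## A Auxiliary Results

Write $\ell=N^{-1/n}$ and drop the index $N$ from $s,u,r,\xi,\Lambda$. The letters $b$ and $C$ denote positive constants, independent of $N$, that may change between occurrences. "Eventually" means almost surely for all sufficiently large $N$. Grid cubes are half-open.

The definitions give
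$$\max\Big\{\max_i\alpha_i,\ 1-e^{-\sum_i\alpha_i}\Big\}\le\alpha\le\sum_i\alpha_i, \tag{2}$$
$$e^{-\|x-x_i\|^2/(2\lambda)}\le\alpha_i(x)\le e^{-\|x-x_i\|^2/(2\kappa)}. \tag{3}$$
The adjustment preserves (2), the upper bound in (3), and the bound $1/\lambda_{\rm rel}$ on condition numbers.

Two standard concentration inequalities are used. If $S$ is a sum of independent $[0,1]$-valued variables, Chernoff's bounds are
$$\mathbb P(S\le\mathbb ES/2)\le e^{-\mathbb ES/8},\qquad\mathbb P(S\ge2t)\le e^{-t/3}\quad(t\ge\mathbb ES).$$
If replacing one anchor changes $F$ by at most $\Delta$, McDiarmid's inequality [14] gives $\mathbb P(|F-\mathbb EF|\ge t)\le2e^{-2t^2/(N\Delta^2)}$.

The first lemma is a nearest-neighbor law of the standard type [15] and refines [1, Lemma D.3].

**Lemma A.1 (Median distance).** *Almost surely, $\tilde d/\ell\to m$. For $K$-regular models and large $N$, $b\ell\le\tilde d\le C\ell$ with probability at least $1-Ce^{-bN}$, where all constants depend only on $n$ and $K$.*

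*Proof.* Let $F(t)$ be the fraction of anchors with $d_i^*>t\ell$. Lebesgue differentiation and dominated convergence give
$$\mathbb EF(t)=\int(1-\mu(B(x,t\ell)))^{N-1}p(x)\,dx\longrightarrow\int p\,e^{-v_nt^np}.$$
The limit is continuous and strictly decreasing from $1$ to $0$, so (1) has a unique solution.

When an anchor is removed or inserted, the other anchors whose status changes lie within $t\ell$ of it and are pairwise more than $t\ell$ apart. There are at most $3^n$ of them. Replacing an anchor therefore changes $F(t)$ by at most $(2\cdot3^n+1)/N$. McDiarmid's inequality and the Borel–Cantelli lemma show that $F(t)$ converges almost surely to the same limit. Taking $t$ on either side of $m$ proves the first claim.

For a $K$-regular model and $t\ell\le1$, the density bounds and (R1) give
$$1-Kv_nt^n\le\mathbb EF(t)\le\exp\big(-v_nt^n/(2K^{n+1})\big).$$
Choose one $t$ that makes the left side $3/4$ and another that makes the right side $1/4$, and apply McDiarmid's inequality to both. ∎

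**Lemma A.2 (Uncovered volume).** *For deterministic $w,\rho>0$, set $g(v)=e^{-\|v\|^2/(2w^2)}$ and*
$$W=\int_{R^*}\Big(1-\zeta^{-1}\sum_ig(x-x_i)\Big)_+dx.$$
*Then $W\le|R^*\setminus R_N|$ whenever $\kappa\le w^2$, and replacing one anchor changes $W$ by at most $Cw^n$. Let $\mu_x=\mu(B(x,\rho))$ and $I_x=\int_{\|v\|\ge\rho}g(v)p(x+v)\,dv$. If all $\mu_x<1$, then*
$$\mathbb EW\ge\int_{R^*}(1-\mu_x)^N\Big(1-\frac{NI_x}{\zeta(1-\mu_x)}\Big)_+dx.$$

*Proof.* The integrand of $W$ is at most one, and by (2) and (3) it vanishes on $R_N$ if $\kappa\le w^2$. Replacing one anchor changes $W$ by at most $2\zeta^{-1}\int g=Cw^n$.

The ball $B(x,\rho)$ contains no anchor with probability $(1-\mu_x)^N$. Conditionally on this event, $\sum_ig(x-x_i)$ has mean $NI_x/(1-\mu_x)$. Jensen's inequality gives the last claim. ∎

## B Proof of the Convergence Criterion

*Proof of Theorem 4.1.* Clearly (b) implies (c). The first two steps show that (a) implies (b), and the next two show that (c) implies (a).

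*Exterior points.* Assume (a) and set $\rho_N=\sqrt{2\kappa\ln(N/\xi)}$. By Lemma A.1, $\rho_N\to0$ almost surely. By (2) and (3),
$$R_N^Z\subseteq R_N\subseteq(R^*)^{+\rho_N}. \tag{4}$$
Compactness gives $|(R^*)^{+\rho_N}\setminus R^*|\to0$. This also proves the first statement in (i).

*Points of $R^*$.* Fix $T\in\mathbb N$ and let $U_T=\{x\in R^*:d(x,\mathcal A)>T\ell\}$. Since $\lambda/\ell^2\to\infty$, eventually every unadjusted kernel is at least $\zeta$ within distance $T\ell$ of its anchor. Hence $R^*\setminus R_N\subseteq U_T$. Moreover,
$$\mathbb E|U_T|=\int_{R^*}(1-\mu(B(x,T\ell)))^Ndx\longrightarrow\int_{R^*}e^{-v_nT^np}.$$
Replacing an anchor changes $|U_T|$ by at most $v_nT^n/N$, so $|U_T|$ converges almost surely to the same limit. This limit tends to zero as $T\to\infty$, because $p>0$ almost everywhere on $R^*$. Thus (b) holds.

*Kernels that are too narrow.* Suppose $s_N\le S$ along a subsequence. Apply Lemma A.2 with $w=2mS\ell$ and $\rho=T\ell$. By Lemma A.1, $\mathbb P(\kappa\le w^2)\to1$ along the subsequence. Absolute continuity gives $\sup_x\mu_x\to0$. By the $L^1$ convergence of approximate identities, $N\mu_x\to v_nT^np(x)$ and $NI_x\to J_Tp(x)$ in measure, where
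$$J_T=\int_{\|v\|\ge T}e^{-\|v\|^2/(8m^2S^2)}dv.$$
Bounded convergence yields
$$\liminf\mathbb EW\ge\int_{R^*}e^{-v_nT^np}\,(1-J_Tp/\zeta)_+.$$
The right side is positive for large $T$, because $J_T\to0$. Since $W$ and $|R^*\setminus R_N|$ are bounded by $|R^*|$, the latter cannot tend to zero in probability.

*Kernels that are too wide.* Suppose $s_N^2\ell^2\ln N$ is bounded away from zero along a subsequence. For a deterministic $b_0>0$, eventually $\lambda\ge b_0/\ln N$ along it.

Move a ball $B$ of diameter $\sqrt{b_0}$ continuously from a position where $|B\cap R^*|>0$ to one where it misses $R^*$. At some position, $0<|B\cap R^*|<|B|$. For this ball, $\mu(B)>0$, and (3) gives
$$\inf_{x\in B}\sum_i\alpha_i(x)\ge\#(\mathcal A\cap B)\,N^{-1/2}\longrightarrow\infty$$
almost surely along the subsequence. Hence eventually $|R_N\setminus R^*|\ge|B\setminus R^*|>0$ along it, and (c) fails.

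*Pointwise coverage.* Assume (a) and $s^n/\ln\ln N\to\infty$. Let $x$ be a Lebesgue point of $p$ with $p(x)>0$. For a sufficiently large $C_x$ and all large $k$, the first $2^k$ anchors miss $B(x,(C_x2^{-k}\ln k)^{1/n})$ with probability at most $k^{-2}$. Since $d(x,\mathcal A)$ is non-increasing in $N$, almost surely
$$d(x,\mathcal A)=O\big(\ell(\ln\ln N)^{1/n}\big)=o(\sqrt\lambda).$$
Thus $\alpha(x)\to1$, and Fubini's theorem completes (i).

*Upper bound in (ii).* If kernel $i$ is selected at $z$, then $\alpha_i(z)>\xi/N$ by (2). Consequently, $\delta(x_i)\le\|z-x_i\|<\rho_N$, and all anchors farther from the boundary keep their kernels. Eventually, for all $Z$ simultaneously,
$$R^*\setminus R_N^Z\subseteq U_T\cup\{\delta\le\rho_N+T\ell\}.$$
The volume of the last set tends to $|\partial R^*|$. Use (4) and let $T\to\infty$.

*Lower bound in (ii).* Fix the anchors. Every adjusted kernel has the form $\alpha_i^t$ with $t\ge1$, and the maps $y\mapsto y^t$, $t\ge1$, are equicontinuous on $[0,y_0]$ for each $y_0<1$. Hence the family of all $\alpha^Z$ is equicontinuous at every point outside $\mathcal A$.

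Let $Z_j$ consist of the first $j$ terms of a sequence dense in $\mathbb R^n\setminus R^*$. For $x\in\partial R^*\setminus\mathcal A$, one has $d(x,Z_j)\to0$, and therefore $\limsup_j\alpha^{Z_j}(x)\le\xi<\zeta$. Fatou's lemma gives $\liminf_j|R^*\setminus R_N^{Z_j}|\ge|\partial R^*|$. ∎

## C Proof of the Exact Error

Choose $K$ so that the model is $K$-regular, and set $h=ms\ell$. Then $\kappa/h^2\to1$ almost surely, and
$$e^{-r^2/(2h^2)}=s^{-n},\qquad Nh^n=m^ns^n,\qquad Nr^n=m^nu^n,\qquad h=o(r).$$
For $\theta>0$, let $b_\theta=\frac12[(1+\theta)^{-2}-(1+2\theta)^{-2}]>0$. Splitting the exponent shows that
$$\exp\Big(-\frac{\|v\|^2}{2(1+\theta)^2h^2}\Big)\le s^{-n}e^{-b_\theta\|v\|^2/h^2}\qquad\text{if }\|v\|\ge(1+2\theta)r. \tag{5}$$
The outer Minkowski content of a Lipschitz domain equals its surface area [16], that is,
$$|(R^*)^{+\rho}\setminus R^*|/\rho\to P\qquad(\rho\downarrow0). \tag{6}$$

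### C.1 Supply of Wide Kernels

Fix $\theta\in(0,1/3)$, on which constants may now depend. Let $\mathcal Q$ be the family of cubes of the grid with cube diameter $\theta r/(2K)$ that are contained in $R^*$. It has at most $Cr^{-n}$ members. By (R1), each $y\in R^*$ has a cube $Q(y)\in\mathcal Q$ inside $B(y,\theta r)$.

Call an anchor *wide* if $d_i^*\le\theta m\ell/(2\gamma)$. Call a cube *bad* if it contains fewer than $s^n$ wide anchors.

**Lemma C.1 (Few bad cubes).** *For each $N$, fix a deterministic subfamily of $\mathcal Q$ with at most $J=J_N$ members, where $J\ge1/r$. Eventually, at most $Je^{-bu^n}$ of them are bad. The constant $b$ depends on neither the subfamily nor the schedule.*

*Proof.* Let $N'$ be an independent Poisson variable with mean $N/2$. Then $\mathbb P(N'>N)\le e^{-bN}$, and $x_1,\dots,x_{N'}$ form a Poisson process of intensity $Np/2$.

Since $r/\ell\to\infty$, each cube can be divided into at least $bu^n$ equal cubic cells with diameter between $\theta m\ell/(4\gamma)$ and $\theta m\ell/(2\gamma)$. Independently of the others, each cell contains at least two Poisson points with probability at least $b$. Call a cube *deficient* if fewer than $s^n$ of its cells do so. As $s^n=o(u^n)$, Chernoff's bound shows that, for large $N$, cubes are deficient independently, each with probability at most $q=e^{-b_0u^n}$. On $\{N'\le N\}$, every bad cube is deficient.

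Put $j=\lfloor Jq^{1/(8n)}\rfloor+1$. For large $N$, the probability that at least $j$ members are deficient is at most $(eJq/j)^j\le q^{j/2}$. If $q\le N^{-4}$, this is at most $N^{-2}$. Otherwise $u^n\le C\ln N$, so
$$j\ge r^{-1}N^{-1/(2n)}\ge N^{1/(3n)},$$
and again $q^{j/2}\le N^{-2}$. The Borel–Cantelli lemma proves the claim with $b=b_0/(8n)$. ∎

**Lemma C.2 (Coverage by accumulated tails).** *Eventually, $x\in R_N$ whenever $\|x-y\|\le(1-3\theta)r$ for some $y\in R^*$ whose cube $Q(y)$ is not bad.*

*Proof.* Eventually $\tilde d\ge m\ell/2$ and $\kappa\ge(1-\theta)h^2$. Each wide anchor then has $\sigma_{kk}^{(i)}\ge\kappa e^{-\theta}\ge(1-\theta)^2h^2$ for all $k$. At least $s^n$ wide anchors lie within $(1-2\theta)r$ of $x$, so
$$\sum_i\alpha_i(x)\ge s^n\exp\Big(-\frac{(1-2\theta)^2r^2}{2(1-\theta)^2h^2}\Big)=s^{\,n[1-(1-2\theta)^2/(1-\theta)^2]}\longrightarrow\infty.$$
The claim follows from (2). ∎

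### C.2 Halo and Holes

*Proof of Theorem 4.2.*

*Lower bound on the halo.* If $0<d(x,R^*)\le(1-3\theta)r$, a nearest point $y\in R^*$ lies on the boundary, so $Q(y)\subseteq\{\delta\le\theta r\}$. By (R2), this layer contains at most $J=Cr^{1-n}$ cubes, and one may take $J\ge1/r$ because $n\ge2$.

By Lemma C.2, such an $x$ can be missing from $R_N$ only if it lies within $r$ of a bad cube of the layer. By Lemma C.1, these points eventually have volume at most $Cr^nJe^{-bu^n}=o(r)$. With (6),
$$\liminf|R_N\setminus R^*|/r\ge(1-3\theta)P.$$

*Upper bound on the halo.* Let $E=\{x:d(x,R^*)>(1+2\theta)r\}$. Eventually $\kappa\le(1+\theta)^2h^2$, and then (2), (3), and (5) give
$$\alpha(x)\le s^{-n}\sum_ie^{-b_\theta\|x-x_i\|^2/h^2}\qquad(x\in E). \tag{7}$$
For $x\in E$, also $\|x-x_i\|\ge\delta(x_i)$. Integrating (7) and using $\mathbf 1\{\|v\|\ge t\}\le e^{(\|v\|-t)/h}$ yields
$$|R_N\cap E|\le\frac1{\zeta s^n}\sum_i\int_{\|v\|\ge\delta(x_i)}e^{-b_\theta\|v\|^2/h^2}dv\le\frac CN\sum_ie^{-\delta(x_i)/h}.$$
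By (R2), $\mu(\delta\le t)\le K^2t$ for all $t>0$, so each summand has mean at most $K^2h$. Since $Nh\ge\sqrt N$ for large $N$, Chernoff's bound shows that eventually $|R_N\cap E|\le Ch=o(r)$. With (6),
$$\limsup|R_N\setminus R^*|/r\le(1+2\theta)P.$$
Letting $\theta\downarrow0$ along a sequence proves (i).

*Upper bound on the holes.* Take $\theta=1/4$ and apply Lemma C.1 to all of $\mathcal Q$, with $J=Cr^{-n}$. By Lemma C.2, eventually every $y\in R^*\setminus R_N$ has a bad cube $Q(y)$. Hence
$$|R^*\setminus R_N|\le Cr^nJe^{-bu^n}\le e^{-bu^n/2}.$$
Moreover, $J\le N$ for large $N$. If $u^n\ge2b^{-1}\ln N$, no cube is bad, and $R^*\subseteq R_N$.

*Lower bound on the holes.* Apply Lemma A.2 with $w=3h/2$ and $\rho=2r$. Eventually $\kappa\le w^2$. Uniformly in $x$, one has $\mu_x\le Cu^n/N\to0$, and (5) with $\theta=1/2$ gives
$$NI_x\le Km^n\int_{\|v\|\ge2r/h}e^{-b\|v\|^2}dv\longrightarrow0.$$
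Thus $\mathbb EW\ge2e^{-C_1u^n}$ for some $C_1$ and all large $N$.

Suppose $u^n\le(\ln N)/(4C_1)$. Then $e^{-C_1u^n}\ge N^{-1/4}$ and $w^n\le C(\ln N)/N$. McDiarmid's inequality gives
$$\mathbb P\big(W<e^{-C_1u^n}\big)\le2\exp\big(-b\sqrt N/\ln^2N\big),$$
which is summable. This completes (ii).

*Uniform inclusions.* Assume $u^n/\ln N\to\infty$. For each fixed $\theta$, eventually no cube is bad, so $(R^*)^{+(1-3\theta)r}\subseteq R_N$ by Lemma C.2.

For large $N$, at most $N$ cubes of the grid with side $r$ meet $R^*$. By Chernoff's bound, eventually each contains at most $Cu^n$ anchors. For $x\in E$, group the anchors into the shells $jr\le\|x-x_i\|<(j+1)r$, $j\ge1$. Then (7) gives
$$\sup_E\alpha\le C(u/s)^n\sum_{j\ge1}j^ns^{-2nb_\theta j^2}\longrightarrow0,$$
because $(u/s)^n=(2n\ln s)^{n/2}$. Hence eventually $R_N\subseteq(R^*)^{+(1+2\theta)r}$. As $\theta$ can be arbitrarily small, (iii) follows. ∎

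*Proof of Corollary 4.3.* For the default schedule and $n\ge2$, one has $u^n/\ln N\to\infty$. Parts (i) and (iii) of Theorem 4.2 therefore give (i).

For (ii), take $b,C$ from Theorem 4.2 and set $b'=\min\{b,1/(2nC)\}$. For large $N$ with $u^n\le b'\ln N$, the holes have volume at least $N^{-1/(2n)}$. For all other large $N$, the halo has volume at least $Pr/2\ge\frac12Pm(b'\ln N/N)^{1/n}$. This proves the lower bound.

The stated schedule has $u=(1+o(1))\sqrt2A(\ln N)^{1/n}$. For large $A$ there are eventually no holes, and Theorem 4.2(i) gives the claimed order. ∎

## D Proofs for the Adjusted Construction

### D.1 Extension of the OOD Bound

*Proof of Proposition 4.4.* Let $e_0,\dots,e_n$ be unit vectors forming a regular simplex centered at the origin. The origin has barycentric coordinates $1/(n+1)$, and $\max_j\langle G,e_j\rangle\ge\|G\|/n$ for every vector $G$. By continuity, there is $a\in(0,1/2)$ such that any points $v_j\in B(e_j/2,a)$ admit weights $w_j\ge a$ with
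$$\sum_jw_j=1,\qquad\sum_jw_jv_j=0,$$
and satisfy $\max_j\langle G,v_j\rangle\ge a\|G\|$ for every $G$. By assumption, the $v_j$ can be chosen so that $z_j=x+\rho v_j$ satisfies $\alpha(z_j)\le\xi$. Set $\nu=\theta/(a\lambda_{\rm rel})\le1$ and $\beta=a^\nu$.

*One kernel.* Let $\sigma$ be the largest eigenvalue of $\Sigma_i$, and let $G=-\rho\Sigma_i^{-1}(x-x_i)$. Then $\|G\|\ge\rho^2/(\theta\sigma)$, so
$$\tfrac12\rho^2v_j^\top\Sigma_i^{-1}v_j\le\frac{\rho^2}{\lambda_{\rm rel}\sigma}\le\nu a\|G\|.$$
The sum $S=\sum_jw_je^{\langle G,v_j\rangle}$ is at least $1$ by Jensen's inequality, and it is also at least $ae^{a\|G\|}$. Hence $S\ge S^\nu\ge\beta e^{\nu a\|G\|}$. Expanding the quadratic form in $\alpha_i(z_j)$ gives
$$\sum_jw_j\alpha_i(z_j)\ge\alpha_i(x)\,S\,e^{-\nu a\|G\|}\ge\beta\alpha_i(x).$$

*Superposition.* The weights do not depend on $i$. Concavity of $t\mapsto\ln(1-t)$ therefore yields
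$$\ln(1-\xi)\le\sum_i\sum_jw_j\ln(1-\alpha_i(z_j))\le\sum_i\ln(1-\beta\alpha_i(x)).$$
Telescoping the product and using $\beta\le1$ gives
$$\xi\ge\sum_i\beta\alpha_i(x)\prod_{k<i}(1-\beta\alpha_k(x))\ge\beta\sum_i\alpha_i(x)\prod_{k<i}(1-\alpha_k(x))=\beta\alpha(x).\qquad∎$$

### D.2 Empty Balls Near the Boundary

**Lemma D.1 (Volume of exposed points).** *Let $n\ge2$, let the model be $K$-regular, and let $U$ be either $R^*$ or $(R^*)^{+1/K}\setminus R^*$. Draw at least $N/K$ independent points from a density that is at least $1/K$ on $U$. Let $a\in(0,1]$ and $\theta\in(0,1/2]$. Call $x\in U$ with $0<\delta(x)\le1/(2K)$ exposed if $B(x,\theta\delta(x))$ contains a ball of radius $a\theta\delta(x)$ without sample points. With probability at least $1-CN^{-2}$, the exposed points lie in a set of volume at most $C\ell/\theta$. The constant depends only on $n$, $K$, and $a$.*

*Proof.* Put $w=\ell/\theta$. By (R2), the exposed points with $\delta\le w$ lie in a set of volume at most $Kw$. The others lie in at most $C\ln N$ layers $2^kw<\delta\le2^{k+1}w$, $k\ge0$.

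Let $x$ be exposed in layer $k$. The ball $B(x,\theta\delta(x))$ does not meet $\partial R^*$ and is contained in
$$U\cap\{\delta\le\min(1,3\cdot2^kw)\}.$$
Its empty sub-ball has radius greater than $a2^k\ell$, so it contains a cube of the grid with cube diameter $a2^k\ell$. By (R2) and $n\ge2$, the number of such cubes in the displayed set is
$$J_k\le\frac{C2^kw}{(2^k\ell)^n}\le CNw2^{-k}.$$
The point $x$ is within $2^{k+1}\ell$ of its empty cube. Hence the exposed points of the layer lie in a set of volume at most $CV_k$, where $V_k$ is the total volume of the empty cubes among these $J_k$.

A union bound over subfamilies gives $\mathbb P(V_k\ge v)\le2^{J_k}e^{-Nv/K^2}$. Thus $V_k\le K^2(J_k+3\ln N)/N$ except with probability at most $N^{-3}$. Summing over the layers gives
$$\sum_kV_k\le Cw+C(\ln N)^2/N\le Cw,$$
since $w\ge N^{-1/2}$. ∎

### D.3 Error of the Complete Construction

*Proof of Theorem 4.5.* In this proof, all constants and all conditions that $N$ be large depend only on the quantities listed in the theorem.

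*Sampling event.* With probability at least $1-CN^{-2}$, the following hold.

- **(E1)** $b\ell\le\tilde d\le C\ell$.
- **(E2)** Every cube of the grid with side $s\ell$ contains at most $s^{n+1}$ anchors.
- **(E3)** For every $x\in R^*$, the ball $B(x,\rho_1)$ contains at least $s^n$ anchors. Here $\rho_1=b_1s\ell\sqrt{\ln s}$, with $b_1$ so small that (E1) implies $\rho_1^2\le2\lambda\ln s$.

Indeed, (E1) is Lemma A.1. In (E2), each expected count is at most $Ks^n$. For (E3), by (R1) it suffices to consider grid cubes of diameter $\rho_1/(2K)$ contained in $R^*$, whose expected counts are at least $bu^n\ge2s^n$. In both cases at most $N$ cubes are relevant, and each fails with probability at most $e^{-bu^n}\le N^{-3}$ by Chernoff's bounds. Assume (E1)–(E3) from now on.

*Kernel widths after adjustment.* Set $T=\ln(s/\xi)=\Lambda^2\ln(1/\xi)$. For large $N$, $1\le\ln s\le T\le2\ln N$.

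Suppose kernel $i$ is selected at $z$, and let $\tau=\alpha_i(z)$ be its value at that step. All current values satisfy $\alpha_j(z)\le\tau$, and hence $\alpha_j(z)\le\sqrt{\tau\alpha_j(z)}$. By (2), (3), (E1), and (E2),
$$\xi<\sum_j\alpha_j(z)\le\sqrt\tau\sum_je^{-\|z-x_j\|^2/(4\kappa)}\le C\sqrt\tau\,s^{n+1}.$$
Thus $\ln(1/\tau)\le CT$. Since $\|z-x_i\|\ge\delta(x_i)$, the largest eigenvalue of $\Sigma_i$ just before this step is at least
$$\frac{\|z-x_i\|^2}{2\ln(1/\tau)}\ge\frac{\delta(x_i)^2}{CT}. \tag{8}$$
That eigenvalue is at most $\kappa$. Hence no anchor with $\delta(x_i)>D:=C_2s\ell\sqrt T$ is ever selected, where $C_2$ is large enough that also $D\ge\rho_1$. Admissibility gives $D\to0$.

Apply (8) at the last selection of a kernel, and use the fixed shrink factor $c$ and the bound on its condition number. The smallest eigenvalue of every final covariance is then at least
$$\min\{\lambda,\ b\,\delta(x_i)^2/T\}. \tag{9}$$

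*Deep interior points.* If $x\in R^*$ and $\delta(x)>2D$, the anchors in $B(x,\rho_1)$ keep their kernels. By (E3), their local affinities at $x$ sum to at least $s^ne^{-\ln s}=s^{n-1}$. For large $N$, (2) gives $\alpha^Z(x)\ge\xi_0^\omega\ge\zeta$.

*Interior points near the boundary.* Let $x\in R^*$ with $0<\delta(x)\le2D$, where $2D\le1/(2K)$ for large $N$. Then $\lambda\ge b\delta(x)^2/T$. An anchor within $\delta(x)/2$ of $x$ has $\delta(x_i)\ge\delta(x)/2$, so (9) yields
$$\alpha^Z(x)\ge\exp\big(-CT\|x-x_i\|^2/\delta(x)^2\big).$$
Take $\theta=b_2/\Lambda$ with a sufficiently small $b_2\le1/2$. Since $T=\Lambda^2\ln(1/\xi)$, an anchor in $B(x,\theta\delta(x))$ implies $\alpha^Z(x)\ge\xi^\omega$. Lemma D.1, applied to the anchors with $a=1$, gives $|R^*\setminus R_N^Z|\le C\Lambda\ell$. The boundary itself is null by (R2).

*Exterior points.* Let $x\notin R^*$. If $\delta(x)>1/(2K)$, admissibility and (E1) give, for large $N$,
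$$\alpha^Z(x)\le Ne^{-1/(8K^2\kappa)}<1/N\le\zeta.$$
For the remaining points, take $a$ from Proposition 4.4 and fix $\theta\le a\lambda_{\rm rel}$ so small that $a^{-\theta/(a\lambda_{\rm rel})}<\xi_0^{\omega-1}$. Suppose $x$ is not exposed with respect to $Z$. Since $d(x,\mathcal A)\ge\delta(x)$, Proposition 4.4 applies to $\alpha^Z$ with $\rho=\theta\delta(x)$ and gives
$$\alpha^Z(x)<\xi\,\xi_0^{\omega-1}\le\xi^\omega.$$
Lemma D.1, applied to $Z$, now gives $|R_N^Z\setminus R^*|\le C\ell$. This proves (i).

*Conformal threshold.* Condition on anchors and OOD samples for which (i) holds with $\omega=1/2$. For a sufficiently large constant in (ii),
$$\mu(\alpha^Z<\sqrt\xi)\le\varepsilon/4,$$
and the rank $k=\lfloor\varepsilon(N_{\rm cal}+1)\rfloor$ lies between $\varepsilon N_{\rm cal}/2$ and $2\varepsilon N_{\rm cal}$. Except with probability $e^{-\varepsilon N_{\rm cal}/12}$, fewer than $k$ calibration values are below $\sqrt\xi$. Then $\hat\zeta\ge\sqrt\xi>\xi$, and (i) gives $|\hat R_N\setminus R^*|\le C\ell$.

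If $4\varepsilon\ge1$, then trivially $\mu(\alpha^Z<\hat\zeta)\le4\varepsilon$. Otherwise choose $t$ with $\mu(\alpha^Z<t)\le4\varepsilon\le\mu(\alpha^Z\le t)$. Except with probability $e^{-\varepsilon N_{\rm cal}/2}$, at least $k$ calibration values are at most $t$. Then $\hat\zeta\le t$, and the same bound holds. Since $p\ge1/K$ on $R^*$, it follows that $|R^*\setminus\hat R_N|\le4K\varepsilon$. Both exceptional probabilities are at most $N^{-2}$, which proves (ii). ∎

### D.4 Minimax Lower Bound

*Proof of Proposition 4.6.* The argument is the usual hypercube construction [7]. Divide the top face of $[0,1]^n$ into $k^{n-1}$ cubes of side $1/k$. On each of them, either erect or omit the right pyramid of height $1/k$. The resulting sets $R^*$ are Lipschitz domains whose top is the graph of a $2$-Lipschitz function. Draw the ID samples uniformly from $R^*$ and the OOD samples uniformly from $[-1,3]^n\setminus R^*$. These models satisfy the regularity and density assumptions of Theorem 4.5 with $K$ depending only on $n$.

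Each pyramid has volume $k^{-n}/n$. Switching one pyramid changes each sampling law by at most $Ck^{-n}$ in total variation. For $k=\lceil C'N^{1/n}\rceil$ with $C'=C'(n,A)$ large, the laws of the complete data therefore differ by at most $1/2$.

Consider two models that differ in one pyramid. For any estimated set, its two errors inside that pyramid add up to the pyramid's volume. The average of the two expected errors is thus at least one quarter of this volume.

Let $L$ be the error inside the union of all pyramids, whose volume is $V=1/(nk)$. Summing over pyramids and averaging over models shows that $\mathbb EL\ge V/4$ for some model. Since $0\le L\le V$, it follows that $\mathbb P(L\ge V/8)\ge1/8$. Finally, $V/8\ge bN^{-1/n}$. ∎
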